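# TailRes: Volatility Learning without a Consistent Mean Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-hoc probabilistic forecasters learn volatility from the residuals of a mean forecaster, and their guarantees require that forecaster to be consistent. We show that this requirement can be dropped when the innovations are heavy-tailed. The mean errors may be any bounded predictable sequence, the innovation law is unknown, and neither stationarity nor mixing is assumed. Our method, TailRes, replaces the log-squared residual by a transformation built from resampled residuals, and passes it to an arbitrary online regression module. For tail index $\nu>1$, it forecasts volatility up to a constant scale at the usual nonparametric rate, with the sample size $T$ reduced only by a factor $(\log T)^\nu$. The exponent $\nu$ cannot be lowered in general. For known Student innovations we determine the minimax rate exactly: the factor is $(\log\log T)^\nu$. For Gaussian innovations, no method converges at a polynomial rate.

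## 1 Introduction

Risk forecasts are often assembled in stages. ProbRes, proposed by Wang, Zhang and Wang [1], fits a mean model, regresses the log-squared residuals to learn volatility, and resamples the normalized residuals. Any point-forecasting architecture can be used in either regression. Its consistency theorem assumes that both fitted functions converge uniformly to the truth.

For financial data, the assumption on the mean is hard to defend. Expected returns drift and depend on information that the forecaster lacks. We therefore ask what can be learned about $\sigma_t$ from residuals

$$r_t=a_t+\sigma_t\eta_t$$

when the mean error $a_t$ is bounded but otherwise arbitrary. There is then one nuisance parameter per observation, and none of them can be estimated.

With Gaussian innovations, very little can be learned, because a randomly moving mean imitates additional variance. Financial innovations, however, are typically heavy-tailed, as are the simulated innovations and the stock residuals in [1]. Table 1 shows that this changes the answer completely.

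**Table 1.** Minimax squared error for a $\beta$-Hölder log-volatility in $s$ variables, under arbitrary bounded mean errors. Here $\rho=2\beta/(2\beta+s)$, so the usual nonparametric rate is $T^{-\rho}$.

| Innovation law | Risk |
|---|---|
| Gaussian | at least of order $(\log T)^{-2}$ |
| Any power-law tail of index $\nu>1$ | $O\big(((\log T)^{\nu}/T)^{\rho}\big)$, and the exponent $\nu$ is sharp |
| Student, $\nu>1$ degrees of freedom | exactly of order $((\log\log T)^{\nu}/T)^{\rho}$ |

The contributions are as follows.

- **No consistent mean model is needed.** The error $a_t$ need not be small, smooth or a function of observed variables. It may react to the entire past.
- **The architecture remains free.** Theorem 4.1 converts the squared-loss regret of any regression module into a bound on out-of-sample volatility error, without knowledge of the innovation law.
- **The price is identified.** Theorem 4.3 proves the rates in Table 1. Its lower bounds hold even when the innovation law is known.

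## 2 Related work and motivations

**Effect of the mean on variance estimation.** Classical results quantify this effect through the smoothness of the mean [2, 3, 4], and so do the recent advances for random designs [5, 6]. The nonparametric GARCH theory of [7] takes the mean to be zero and the innovations to be sub-Gaussian. Higher-order orthogonality exploits non-Gaussian noise to reduce a first-stage error $\delta$ to a bias of order $\delta^k$ [8, 9]. In particular, [9] estimates cumulants of the noise from residuals. That idea is a precursor of ours, but its guarantees require $\delta\to0$.

**Scale estimation with unrestricted means.** For Gaussian noise, constant variance and bounded means, Kotekal [10] obtained the sharp squared-error rate $(\log\log n/\log n)^2$. Butucea and Matias [11] estimate the scale of a known noise law under restrictions on the signal's Fourier transform. The scale estimator of [12] allows heavy tails, but uses a known law and needs the average signal magnitude to vanish.

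The closest approach with an unknown law is the theory of heteroscedastic extremes [13, 14], which in our model estimates a multiple of $\sigma_t^\nu$ by counting exceedances. The bias of such counts generally decays only polynomially in the threshold, which costs a power of the sample size. We know of no earlier result that retains the usual rate exponent with an unknown law and nonvanishing mean errors.

**Tools.** Our transformation combines two known series. One is the Neumann series of iterated bootstrap bias correction [15, 16]. The other is the convolution logarithm used in decompounding [17]. We also use the Prod update of [18]. The lower bounds follow the approach through duality and complex analysis developed in [19].

**Motivation for separating volatility from the mean.** Under the assumptions below, the conditional probability that $|r_t|>x$ is asymptotic to $\sigma_t^\nu\Pr(|\eta|>x)$ as $x\to\infty$. Volatility thus carries the time variation of extreme risk, whether or not the mean is forecast well.

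## 3 Resampling assisted volatility learning (TailRes)

Let $x_t=F_t+\sigma_t\eta_t$, and let $\widehat F_t$ be any mean forecast. We observe

$$r_t=x_t-\widehat F_t=a_t+\sigma_t\eta_t,\qquad -T<t\le T.$$

**Assumptions.**

1. There is a filtration $(\mathcal F_t)$ for which $a_t$ and $\sigma_t$ are predictable. The innovation $\eta_t$ is $\mathcal F_t$-measurable, is independent of $\mathcal F_{t-1}$, and has law $P$.
2. $|a_t|\le A$ and $|\log\sigma_t|\le B$, where $B\ge1$ is known.
3. For $\eta\sim P$, the tail $\tau(x)=\Pr(|\eta|>x)$ is regularly varying with index $-\nu$, where $\nu>1$.

The filtration may contain unobserved variables. The law $P$ may be skewed or discrete, and its variance may be infinite.

**Remark 3.1.** The residuals may first be divided by any observed positive predictable quantity. For example, let $X_t$ be a vector of lags and suppose $|F_t|\le A(1+\|X_t\|)$ and $\sigma_t\asymp1+\|X_t\|$. Then $x_t/(1+\|X_t\|)$ satisfies Assumption 2 with no mean model at all. Vector series with diagonal volatility can be treated coordinatewise.

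### 3.1 Training stage

Fix a smooth, even, nonzero function $H_0:\mathbb R\to[0,1]$ supported in $2\le|x|\le3$. Let $J=\lceil\log_2T\rceil$, and let $\bar U$ be the average of $J$ independent uniform variables on $[-1,1]$.

> **Algorithm 1.** Given a threshold $M$, compute
> $$H(x)=\mathbb E H_0(x/M+\bar U),\qquad p=\frac1T\sum_{t=-T+1}^{0}H(r_t).$$

Thus $p$ is a smoothed frequency of large residuals. Note that $H$ vanishes on $[-M,M]$.

### 3.2 Forecasting stage

Identify a probability law $Q$ with the operator $Qf(x)=\int f(x+y)\,Q(dy)$. These operators commute. Define

$$L(z)=-\sum_{j=1}^{J}\frac{(1-z)^j}{j},\qquad N(z)=L'(z)=\sum_{j=0}^{J-1}(1-z)^j,$$

$$h_Q(y)=L(Q)H(0)+N(Q)H(y).\tag{1}$$

When $Q$ is an empirical law, $Q^jH(y)=\mathbb E^*H(y+Y_1^*+\dots+Y_j^*)$, where the $Y_i^*$ are drawn with replacement. Hence (1) is a linear combination of bootstrap expectations.

A *module* is any rule that outputs a predictable $\widehat g_t\in[-3B,3B]$ and then receives a label $y_t$.

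> **Algorithm 2.** For $t=1,\dots,T$:
> 1. Obtain the log-volatility forecast $\widehat g_t$ from the module.
> 2. Let $\widehat Q_t$ be the empirical law of $Y_1,\dots,Y_{t-1}$. Let $h_t$ be $h_{\widehat Q_t}$ clipped to $[-2,2]$, with $h_1=0$.
> 3. Observe $r_t$ and set $Y_t=r_te^{-\widehat g_t}$.
> 4. Give the module the label $y_t=\widehat g_t+z_t$, where $z_t=7B\,(h_t(Y_t)/p-1)$. If $p=0$, take $z_t=0$.

## 4 Theoretical justification

We first explain the construction informally. We then state its guarantee and the lower bounds. The proofs are in the Appendix.

### 4.1 Further discussion of Section 3

Let $P_v$ be the law of $e^v\eta$. If the volatility forecasts were correct up to a constant $c$, the pool of normalized residuals would have law close to $Q=\chi P_c$. Here $\chi$ is the unknown, compactly supported law of the normalized mean errors.

The polynomials $L$ and $N$ approximate $\log z$ and $1/z$. The logarithm turns convolution into addition:

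$$L(Q)H(0)\approx L(\chi)H(0)+L(P_c)H(0).$$

The first term is exactly zero once $M$ exceeds the reach of $J$ bounded shifts. The second is of order $e^{\nu c}\tau(M)$, because a single heavy-tailed draw can reach the support of $H$. So $L(Q)H(0)$ measures scale and ignores the mean. The approximation error is $O(2^{-J})$, which is why a threshold of order $\log T$ suffices.

The second term of (1) linearizes this functional at the current observation. When the forecasts are imperfect, their errors contaminate the pool. Lemma A.2 shows that this contamination reaches the labels only with a vanishing coefficient.

### 4.2 Validity of the procedure

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The module's regret against a sequence $g=(g_t)$ is

$$\operatorname{Reg}(g)=\sum_{t=1}^T\big[(y_t-\widehat g_t)^2-(y_t-g_t)^2\big].$$

**Theorem 4.1.** *Under Assumptions 1–3, there are constants $C_0,C,T_0$, depending only on $P$, $B$ and $H_0$, with the following property. Let $T\ge T_0$ and $M\ge C_0(1+A)\log T$. There are an event $\Omega_0\in\mathcal F_0$ of probability at least $1-C/(T\tau(M))$ and an $\mathcal F_0$-measurable $c\in[-B-1,B+1]$ such that, on $\Omega_0$,*

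$$\mathbb E_0\sum_{t=1}^T(\widehat g_t+c-\log\sigma_t)^2\le 2\,\mathbb E_0\operatorname{Reg}(g)+C\,\mathbb E_0\sum_{t=1}^T(g_t+c-\log\sigma_t)^2+\frac{C\log T}{\tau(M)^2}.\tag{2}$$

*This holds for every module and every predictable sequence $g_t\in[-3B,3B]$. On $\Omega_0$, the labels satisfy $|y_t|\le C/\tau(M)$.*

For fixed $A$ and $M\asymp\log T$, the last term of (2) and the label range are at most polylogarithmic. No term accumulates the mean errors. The constant $c$ is unavoidable, since an unknown $P$ can absorb a change of scale. As observed in [1], such a constant cancels when residuals are normalized and then rescaled.

For a concrete module, take a finite dictionary $\mathcal D$ of predictable sequences with values in $[-3B,3B]$. Starting from uniform weights, set

$$\widehat g_t=\sum_{g\in\mathcal D}\pi_t(g)g_t,\qquad \pi_{t+1}(g)=\pi_t(g)\big(1+\gamma(g_t-\widehat g_t)z_t\big),\qquad\gamma=p/\Gamma.\tag{3}$$

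Let $\mathcal G$ be the ball of radius $B$ in the Hölder space $C^\beta([0,1]^s)$, with a norm that dominates the supremum norm. Recall that $\rho=2\beta/(2\beta+s)$.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\Gamma\ge C_0$. On $\Omega_0$, module (3) satisfies*

$$\mathbb E_0\operatorname{Reg}(g)\le C\,\frac{\Gamma\log|\mathcal D|+\log T}{\tau(M)}\qquad(g\in\mathcal D).$$

*Suppose further that $\log\sigma_t=g^*(Z_t)$, where $g^*\in\mathcal G$ and the features $Z_t\in[0,1]^s$ are observed and predictable. For a suitable dictionary, with $C$ now depending also on $\beta$ and $s$,*

$$\mathbb E\frac1T\sum_{t=1}^T(\widehat g_t+c-\log\sigma_t)^2\le C\Big(\frac{\Gamma}{T\tau(M)}\Big)^{\rho}+\frac{C\log T}{T\tau(M)^2}.$$

The law $P$ and the bound $A$ enter the method only through lower bounds on $M$ and $\Gamma$. Taking $M=\omega_T\log T$ and $\Gamma=\omega_T$, with $\omega_T\to\infty$ arbitrarily slowly, removes that dependence.

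### 4.3 Optimality

Let the features $Z_t$ be independent and uniform on $[0,1]^s$. Define

$$\mathcal R_T(P,A)=\inf_{\widehat g}\ \sup\ \mathbb E\min_{c\in\mathbb R}\frac1T\sum_{t=1}^T\big(\widehat g_t+c-g^*(Z_t)\big)^2.$$

The infimum is over forecasts based on past residuals and on past and current features. They may use $P$ and $A$. The supremum is over $g^*\in\mathcal G$ and all processes satisfying Assumptions 1–2 with $\log\sigma_t=g^*(Z_t)$.

**Theorem 4.3.** *Fix $\nu>1$, $\beta>0$, $s\ge1$, $B\ge1$ and $A>0$. The following hold as $T\to\infty$.*

*(a) If $x^\nu\tau(x)$ has a finite positive limit, then $\mathcal R_T(P,A)\lesssim((\log T)^\nu/T)^\rho$. For every $\epsilon>0$, some such $P$ satisfies $\mathcal R_T(P,A)\gtrsim((\log T)^{\nu-\epsilon}/T)^\rho$.*

*(b) If $P$ has the Student density $f_*(x)\propto(1+x^2)^{-(\nu+1)/2}$, then*

$$\mathcal R_T(P,A)\asymp\Big(\frac{(A+\log\log T)^\nu}{T}\Big)^{\rho}.$$

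*For any fixed $A_0>0$, this holds uniformly over $A_0\le A\le\log T$.*

*(c) If $P$ is standard Gaussian, then $\mathcal R_T(P,A)\gtrsim(\log T)^{-2}$.*

Part (c) is a simple version of the known Gaussian obstruction [4, 10] and is included for comparison.

## 5 Discussion

Under regularly varying tails, volatility can be learned at nearly the usual rate even when the mean cannot be learned at all. Only the regression target has to change.

**Limitations and future work.** The results concern one-step volatility. The center of the predictive distribution still requires a good mean forecast. If volatility depends on unobserved past shocks, as in the general model of [1], the difficulty of reconstructing those shocks enters the approximation term of (2). The upper bound in Theorem 4.3(b) uses the Student law, and we do not know whether that rate is attainable adaptively. Finally, our constants are not optimized and we report no experiments. Exceedances of $M$ are rare, so the gains may require long series.

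## Appendix A. Proof of Theorem 4.1 and Corollary 4.2

Write $\tau=\tau(M)$, and put

$$V=4B,\qquad A_1=Ae^{3B},\qquad \mu=A_1+e^V\mathbb E|\eta|,\qquad\varepsilon=\mu/M,\qquad u_0=4J/M.$$

Choose $C_0$ so that $M\ge16J\mu$. Then $\varepsilon\le1/(16J)\to0$. All $o(1)$ terms below are uniform over admissible $A$ and $M$.

Throughout, $v$ and $b$ range over $|v|\le V$ and $|b|\le A_1$. Let $\mathcal Q$ consist of all mixtures of the laws $\delta_bP_v$ and the point masses $\delta_b$. Each $Q\in\mathcal Q$ has first absolute moment at most $\mu$. Its characteristic function therefore satisfies $|1-\varphi_Q(u)|\le1/4$ for $|u|\le u_0$.

A tilde denotes the Fourier transform. The function $H$ is $H_0(\cdot/M)$ convolved with $J$ uniform densities on $[-M/J,M/J]$. Each density can absorb one derivative at a cost of $J/M$, and its Fourier transform is at most $J/(M|u|)$ in modulus. Hence

$$\|H'\|_\infty\le C/M,\qquad\|H^{(j)}\|_\infty\le CM^{-2}(J/M)^{j-2}\quad(2\le j\le J+1),\tag{4}$$

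$$\int|\widetilde H|\le C,\qquad\int_{|u|>u_0}|\widetilde H|\le C4^{-J}.\tag{5}$$

On $|z|\le1$, the polynomials $L$ and $N$ are bounded by $2^{J+1}$. On $|1-z|\le1/2$, they are 4-Lipschitz and lie within $2^{1-J}$ of $\log z$ and $1/z$, respectively.

### A.1 Properties of the transformation

**Lemma A.1.** *Let $\Pi=\prod_{i=1}^j(I-S_i)$, where $S_i\in\mathcal Q$ and $1\le j\le J$. Then:*

*(i) $\|\Pi H\|_\infty\le C8^{-j}\varepsilon$.*

*(ii) For $|x|\le M/2$, $|\Pi H(x)|$ is at most $C\tau$ if $j=1$, and at most $C8^{-j}\varepsilon\tau$ if $j\ge2$.*

*(iii) With $\Pi$ held fixed, $|\partial_v\mathbb E\,\Pi H(e^v\eta+b)|\le C8^{-j}\varepsilon\tau$.*

*Proof.* Write a $j$-fold difference as an integral of $H^{(j)}$. This gives $\|\Pi H\|_\infty\le\mu^j\|H^{(j)}\|_\infty$, and (i) follows from (4).

For independent $X_1,\dots,X_k$ with laws in $\mathcal Q$, where $k\le J+1$, set

$$\Theta_k=\|H^{(k)}\|_\infty\,\mathbb E\Big[\prod_{i=1}^k|X_i|\ ;\ \sum_{i=1}^k|X_i|\ge M/2\Big].$$

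Since $H$ vanishes on $[-M,M]$, the quantity in (ii) is at most $\Theta_j$. The derivative in (iii) equals $\mathbb E[e^v\eta\,\Pi H'(e^v\eta+b)]$. Its modulus is at most $\Theta_{j+1}$, with $e^v\eta$ as the additional variable.

On the event defining $\Theta_k$, some $|X_i|$ is at least $M/(2k)\ge4\mu$. Karamata's theorem and Potter's bound [20] give

$$\mathbb E[|\eta|;|\eta|>x]\le Cx\tau(x),\qquad\tau(x)\le C(M/x)^{\nu+1}\tau\qquad(2\mathbb E|\eta|\le x\le M).$$

Taking $x=e^{-V}M/(4k)$ yields $\mathbb E[|X_i|;|X_i|\ge M/(2k)]\le Ck^\nu M\tau$. By a union bound and independence,

$$\Theta_k\le C\|H^{(k)}\|_\infty\,k^{\nu+1}\mu^{k-1}M\tau.$$

By (4), this is at most $C\tau$ for $k=1$. For $k\ge2$, it is at most $Ck^{\nu+1}16^{2-k}\varepsilon\tau\le C8^{-k}\varepsilon\tau$. ∎

For large $T$ and every $Q\in\mathcal Q$, the lemma gives $\|h_Q\|_\infty\le2$ and $|h_Q|\le C\tau$ on $[-M/2,M/2]$. Consequently,

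$$\mathbb E\,h_Q(e^v\eta+b)^2\le C\tau.\tag{6}$$

By regular variation, $\Pr(|\eta|/M\in dx)/\tau$ converges vaguely on $(0,\infty)$ to $\nu x^{-\nu-1}dx$. Also, $H(M\,\cdot+b)\to H_0$ in $C^1$, uniformly in $b$, with supports in a fixed compact set avoiding zero. Put $c_H=\nu\int_0^\infty H_0(x)x^{-\nu-1}dx$. Uniformly in $v$ and $b$,

$$\mathbb EH(e^v\eta+b)=(c_H+o(1))e^{\nu v}\tau,\qquad\partial_v\mathbb EH(e^v\eta)=(\nu c_H+o(1))e^{\nu v}\tau.\tag{7}$$

Define $\ell(v)=L(P_v)H(0)$, so that $\ell'(v)=(\partial_vP_v)N(P_v)H(0)$. Such differentiations are justified by $\mathbb E|\eta|<\infty$ and the boundedness of the derivatives of $H$. By Lemma A.1, all terms after the first in either series sum to $O(\varepsilon\tau)$. Therefore

$$\ell(v)=(c_H+o(1))e^{\nu v}\tau,\qquad\ell'(v)=(\nu c_H+o(1))e^{\nu v}\tau.\tag{8}$$

**Lemma A.2.** *Let $Q=n^{-1}\sum_{i=1}^n\delta_{b_i}P_{v_i}$, with $|b_i|\le A_1$ and $|v_i|\le V$. For every $|c|\le V$,*

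$$\big|\mathbb Eh_Q(e^v\eta+b)-\ell(v)\big|\le C\varepsilon\tau\Big(|v-c|+\frac1n\sum_{i=1}^n|v_i-c|\Big)+\frac CT.$$

*Proof.* For $\theta\in[0,1]$, let $Q_\theta$ be $Q$ with each $v_i$ replaced by $c+\theta(v_i-c)$. Let $S_\theta=P_{c+\theta(v-c)}$ and $R_\theta=\delta_bS_\theta$. We must bound $\Phi(1)$, where

$$\Phi(\theta)=\big[L(Q_\theta)+R_\theta N(Q_\theta)-L(S_\theta)\big]H(0).$$

At $\theta=0$ we have $Q_0=\chi P_c$, where $\chi=n^{-1}\sum_i\delta_{b_i}$. Compare $\Phi(0)$ with

$$[L(\chi)+\delta_bN(\chi)]H(0)=0.$$

This expression vanishes because it uses only values of $H$ on $[-JA_1,JA_1]$. On $|u|\le u_0$, the Fourier multipliers of both operators equal $\log\varphi_\chi(u)+e^{iub}/\varphi_\chi(u)+O(2^{-J})$. Elsewhere both are $O(2^J)$. By (5), $|\Phi(0)|\le C2^{-J}\le C/T$.

Since the operators commute and $L'=N$,

$$\Phi'(\theta)=\Big\{\dot Q_\theta\big[N(Q_\theta)+R_\theta N'(Q_\theta)\big]+\dot S_\theta\big[\delta_bN(Q_\theta)-N(S_\theta)\big]\Big\}H(0).$$

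Expand each square bracket as a polynomial in $I-Q_\theta$, $I-R_\theta$, $I-S_\theta$ and $I-\delta_b$. Neither bracket has a constant term, because $N(1)=1$ and $N'(1)=-1$. Each has degree at most $J$, and its coefficients of degree $j$ have absolute sum at most $4j$. Lemma A.1(iii) now gives

$$|\Phi'(\theta)|\le C\varepsilon\tau\Big(|v-c|+\frac1n\sum_i|v_i-c|\Big)\sum_{j\ge1}j8^{-j}.$$

Integrating over $\theta$ completes the proof. ∎

### A.2 Sampling error of the pool

We have $Y_t=e^{v_t}\eta_t+b_t$, where $v_t=\log\sigma_t-\widehat g_t$ and $b_t=a_te^{-\widehat g_t}$ are predictable and lie in the ranges above. For $t\ge2$, let

$$Q_t=\frac1{t-1}\sum_{i=1}^{t-1}\delta_{b_i}P_{v_i},\qquad D_t=\|h_t-h_{Q_t}\|_\infty\le4.$$

Both are predictable. Set $D_1=4$.

**Lemma A.3.** $\mathbb E_0D_t^2\le C/t$.

*Proof.* Let $t\ge2$. The variables $\min(u_0|Y_i|,2)$ have conditional means at most $1/4$. By Chebyshev's inequality for martingale sums, their average over $i<t$ exceeds $1/2$ with conditional probability at most $C/t$.

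Outside that event, $|1-\varphi_{\widehat Q_t}(u)|\le1/2$ for all $|u|\le u_0$. Clipping cannot increase the distance to $h_{Q_t}$. Thus (5) and the Lipschitz bounds give

$$D_t\le C\int_{|u|\le u_0}|\widetilde H(u)|\,|\varphi_{\widehat Q_t}(u)-\varphi_{Q_t}(u)|\,du+C2^{-J}.$$

For each $u$, the difference of characteristic functions is an average of $t-1$ bounded martingale differences. Its second moment is at most $C/t$. Minkowski's inequality and (5) finish the proof. ∎

### A.3 Properties of the labels

By (7), $\mathbb E_{t-1}H(r_t)=(c_H+o(1))\sigma_t^\nu\tau$. Let $\Omega_0$ be the event that $p$ differs from the average of these conditional means over $t\le0$ by at most $c_He^{-\nu B}\tau/4$. Since $H^2\le H$, Chebyshev's inequality gives $\Pr(\Omega_0)\ge1-C/(T\tau)$.

On $\Omega_0$ we have $p\asymp\tau$. By (8), there is a unique $c\in[-B-1,B+1]$ with $\ell(c)=p$. Set $c=0$ off $\Omega_0$, and work on $\Omega_0$ from now on.

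Put $e_t=\log\sigma_t-c-\widehat g_t=v_t-c$, so that $|e_t|\le6B$. Integrating the formula for $\ell'$ in (8) gives

$$m_t:=7B\Big(\frac{\ell(v_t)}{\ell(c)}-1\Big)=7B(1+o(1))\big(\exp(\nu e_t)-1\big).$$

For $0<|x|\le6B$ we have $(e^{\nu x}-1)/x\ge0.99/(6B)$. Therefore, for large $T$,

$$\mathbb E_{t-1}z_t=m_t+\xi_t,\qquad e_tm_t\ge e_t^2,\qquad|m_t|\le C|e_t|,\tag{9}$$

where the first equation defines $\xi_t$. Let $\bar e_t$ be the average of $|e_i|$ over $1\le i<t$, with $\bar e_1=0$. Lemma A.2 gives

$$|\xi_t|\le C\varepsilon(|e_t|+\bar e_t)+C(D_t+1/T)/\tau,$$

the case $t=1$ being trivial. Hardy's inequality states that $\sum\bar e_t^2\le4\sum e_t^2$. Together with Lemma A.3, it yields

$$\mathbb E_0\sum_t\xi_t^2\le o(1)\,\mathbb E_0\sum_te_t^2+C\tau^{-2}\log T.\tag{10}$$

Finally, clipping and (6) give

$$|z_t|\le C/\tau,\qquad\mathbb E_{t-1}z_t^2\le C/\tau+CD_t^2/\tau^2,\qquad\mathbb E_0\sum_tD_t^2\le C\log T.\tag{11}$$

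### A.4 From labels to forecasts

This step uses only (9)–(11) and $p\asymp\tau$.

*Proof of Theorem 4.1.* Put $\alpha_t=g_t+c-\log\sigma_t$ and $\Delta_t=g_t-\widehat g_t=e_t+\alpha_t$. Then $\operatorname{Reg}(g)=\sum_t(2\Delta_tz_t-\Delta_t^2)$. By (9) and Young's inequality,

$$\mathbb E_{t-1}[2\Delta_tz_t-\Delta_t^2]=2(e_t+\alpha_t)(m_t+\xi_t)-(e_t+\alpha_t)^2\ge\tfrac34e_t^2-C\alpha_t^2-C\xi_t^2.$$

Sum over $t$ and apply (10). For large $T$, the coefficient of $\mathbb E_0\sum e_t^2$ remains at least $1/2$. This proves (2). The label bound follows from (11). ∎

*Proof of Corollary 4.2.* For $C_0$ large, $|\gamma\Delta_tz_t|\le1/2$ for every $g\in\mathcal D$. The weights in (3) then stay positive and sum to one. From $\pi_{T+1}(g)\le1$ and $\log(1+x)\ge x-x^2$ on $|x|\le1/2$, we get

$$\sum_t\Delta_tz_t\le\frac{\log|\mathcal D|}\gamma+\gamma\sum_t\Delta_t^2z_t^2.$$

Enlarge $C_0$ so that $2\gamma C/\tau\le1$ for the constant $C$ in (11). Taking expectations gives

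$$\mathbb E_0\operatorname{Reg}(g)\le2\gamma^{-1}\log|\mathcal D|+C\tau^{-1}\log T.$$

This is the first claim.

For the second, $g^*-c$ lies in the Hölder ball of radius $3B$. That ball has a uniform $\delta$-net of log-cardinality at most $C\delta^{-s/\beta}$ [21]. Use this net as the dictionary, with $\delta^2=\min(1,(T\gamma)^{-\rho})$. The element closest to $g^*-c$ is $\mathcal F_0$-measurable, so (2) and the first claim apply to it. The loss is bounded, so the complement of $\Omega_0$ contributes at most $C/(T\tau)$. ∎

## Appendix B. Proof of Theorem 4.3

### B.1 Upper bounds

The upper bound in (a) is Corollary 4.2 with $M=C_0(1+A)\log T$ and $\Gamma=C_0$.

For (b), we construct labels satisfying (9)–(11) with the smaller threshold $M=C_0(A+\log\log T)$. The Student characteristic function is

$$\varphi(u)=\mathrm{const}\cdot|u|^{\nu/2}K_{\nu/2}(|u|)>0.$$

It is smooth away from zero. By the Bessel asymptotics in a sector and Cauchy's estimates, $1/\varphi$ and all its derivatives are $O(e^{|u|})$ at infinity.

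Let $W$ be the probability density proportional to $\exp(-\cosh(x/2))$. Shifting the contour to $\operatorname{Im}x=\pm2$ shows that $\widetilde W$ and all its derivatives are $O(e^{-2|u|})$. Define the real even function $k$ by $\widetilde k=\widetilde W/\varphi$. We claim that

$$\int|k(x)|(1+|x|)^{\nu-1/2}dx<\infty.\tag{12}$$

The argument is the standard one for Wiener's lemma. Take a Schwartz function $U$ with $\widetilde U=1$ near zero. Put $U_R=R^{-1}U(\cdot/R)$ and $\varrho=U_R-U_R*f_*$. The $L^1$ norm with weight $(1+|x|/R)^{\nu-1/2}$ is submultiplicative under convolution. The norm of $\varrho$ is at most

$$\mathbb E\int|U(x)-U(x-\eta/R)|(1+|x|)^{\nu-1/2}dx,$$

which tends to zero as $R\to\infty$ by dominated convergence. For a large fixed $R$, the measure $q=\sum_{j\ge0}\varrho^{*j}$ therefore has finite weighted norm. Now

$$\widetilde k=\widetilde q\cdot\widetilde W\big(\widetilde U_R+(1-\widetilde U_R)/\varphi\big),$$

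and the factor multiplying $\widetilde q$ is a Schwartz function. This proves (12). In particular, $\int k=1$ and $k*f_*=W$.

Let $H_M=H_0(\cdot/M)$ and $h=k*H_M$. For $|b|\le M$ and large $T$, the double-exponential decay of $W$ gives

$$0\le\mathbb Eh(\eta+b)=(W*H_M)(b)\le\int_{|x|\ge M}W\le1/T.\tag{13}$$

Next,

$$\partial_v\mathbb Eh(e^v\eta+b)=\int k(x)\Psi(b-x)\,dx,\qquad\Psi(y)=\mathbb E[e^v\eta\,H_M'(e^v\eta+y)].$$

We have $|\Psi|\le C/M$ everywhere. For fixed $\delta\in(0,1)$ and $|y|\le\delta M$, regular variation and the boundedness of $H_0''$ give

$$\Psi(y)=\nu c_He^{\nu v}\tau\,(1+O(\delta)+o(1)).$$

By (12), the region $|x|>\delta M/2$ contributes $O(M^{-\nu-1/2})=o(\tau)$ to the integral. Fix $\delta$ small in terms of $\|k\|_1$, and then take $C_0$ so large that $A_1\le\delta M/2$. Uniformly in $|v|\le V$ and $|b|\le A_1$, we obtain

$$C^{-1}\tau\le\partial_v\mathbb Eh(e^v\eta+b)\le C\tau.\tag{14}$$

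Also, $|h|\le C$ everywhere and $|h|\le CM^{1/2-\nu}$ on $[-M,M]$. Hence $\mathbb Eh(e^v\eta+b)^2\le C\tau+CM^{1-2\nu}\le C\tau$.

Take $z_t=C_1h(Y_t)/\tau$, with $C_1$ a large constant. By (13), (14) and the last bounds, properties (9)–(11) hold with $c=0$, $p=\tau$, $D_t=0$ and $|\xi_t|\le C/(T\tau)$. Section A.4 then gives risk $O((M^\nu/T)^\rho)$, as required.

### B.2 Reduction to testing

Let $n\ge2$ satisfy $n^s=o(T)$. Put $\theta_0=c_1n^{-\beta}$, where $c_1>0$ is a small constant depending on $\beta,s,B$.

**Lemma B.1.** *Suppose there are probability laws $\chi_\theta$ on $[-A,A]$, measurable in $\theta\in[0,\theta_0]$, such that the squared Hellinger distance between $P_\theta*\chi_\theta$ and $P*\chi_0$ is at most $Cn^s/T$ for every $\theta$. Then $\mathcal R_T(P,A)\gtrsim\theta_0^2$.*

*Proof.* Divide $[0,1]^s$ into $n^s$ equal cubes. In cube $j$, place a rescaled copy $\psi_j$ of a smooth $[0,1]$-valued bump that equals one on the concentric cube of half the side length. Then $g^*=\theta_0\sum_j\omega_j\psi_j\in\mathcal G$ for every $\omega\in\{0,1\}^{n^s}$. Draw $\omega$ uniformly. Given $\omega$ and the design, draw the $a_t$ independently from $\chi_{g^*(Z_t)}$.

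Whatever the value of $c$, the loss at two consecutive times is at least

$$\tfrac12\big(\widehat g_{t+1}-\widehat g_t-g^*(Z_{t+1})+g^*(Z_t)\big)^2.$$

With probability bounded below, $Z_{t+1}$ lies in the inner part of some cube $j$, $Z_t$ lies outside that cube, and the cube contains at most $1+4T/n^s$ of the $2T$ design points.

Condition on such a design and on all coordinates of $\omega$ except $\omega_j$. The two remaining data laws have Hellinger affinity at least $(1-Cn^s/T)^{1+4T/n^s}$, which is bounded below. Their targets differ by $\theta_0$. Le Cam's two-point bound gives expected loss $\gtrsim\theta_0^2$. Sum over disjoint pairs of times. ∎

*Proof of (c).* Take $n=\lceil(C\log T)^{1/\beta}\rceil$, with $C$ large. Let $\chi_\theta$ be the law of a centered Gaussian variable of variance $e^{2\theta_0}-e^{2\theta}$, clipped to $[-A,A]$. Every $P_\theta*\chi_\theta$ is within total variation $1/T$ of $\mathcal N(0,e^{2\theta_0})$. Lemma B.1 applies with $\theta_0\asymp1/\log T$. ∎

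### B.3 Lower bounds for heavy tails

We treat two densities $f$ together.

- For (b), take $f=f_*$ and $M=A+c_2\log\log T$, where $c_2>0$ is small.
- For (a), fix an integer $K\ge\max(2,\nu/\epsilon)$. Take $f=f_**w$, where $\widetilde w(u)=\exp(-(\varsigma u)^{2K})$ and $\varsigma>0$ is small. Take $M=\frac A4(\log T)^{1-1/K}$.

In the second case, the inequality $|f_*(x-y)-f_*(x)|\le C|y|(1+|y|)^{\nu+1}f_*(x)$ gives $|f-f_*|\le C\varsigma f_*$. Thus $f$ is an even probability density for small $\varsigma$. Dominated convergence gives $f(x)/f_*(x)\to1$ at infinity, so $f$ has the required tail.

Let $f_\theta(x)=e^{-\theta}f(e^{-\theta}x)$ and $\dot f=\partial_\theta f_\theta|_{\theta=0}$. In both cases, $f\asymp(1+|x|)^{-\nu-1}$ and $|f^{(j)}(x)|\le C_j(1+|x|)^{-\nu-1-j}$. Hence, for $|\theta|\le1$,

$$|\partial_\theta f_\theta|+|\partial_\theta^2f_\theta|\le Cf,\qquad f*f\le Cf,\qquad\|f(\cdot-a)\|_{L^2(1/f)}\le C(1+|a|)^{(\nu+1)/2}.\tag{15}$$

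Choose $n=\lceil(TM^{-\nu})^{1/(2\beta+s)}\rceil$. Then $\theta_0^2\asymp(M^\nu/T)^\rho$ and $\log(1/\theta_0)\asymp\log T$. The next lemma shows that bounded shifts can imitate most of a small change of scale.

**Lemma B.2.** *There is a signed measure $\kappa$ on $[-A,A]$, with total mass zero and total variation $\|\kappa\|\le\theta_0^{-1/2}$, such that*

$$\|\dot f-\kappa*f\|_{L^2(1/f)}\le CM^{-\nu/2}.$$

*Proof.* **Step 1: duality.** For a real function $h$ with $\int h^2f\le1$, put $m(a)=\int h(x)f(x-a)\,dx$. By separation in Hilbert space, the distance from $\dot f$ to the convex set of admissible $\kappa*f$ equals

$$\sup_h\Big\{\int h\dot f-\tfrac12\theta_0^{-1/2}\operatorname{osc}_{[-A,A]}m\Big\}.$$

By (15), $\int h\dot f\le C$. It therefore suffices to prove $\int h\dot f\le CM^{-\nu/2}$ when

$$|m(a)-m(0)|\le\delta:=C\theta_0^{1/2}\qquad(|a|\le A).$$

**Step 2: analytic continuation.** We claim that

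$$|m(z)-m(0)|\le CM^{-\nu}\quad\text{on }[-M,M]\cup\{z\in\mathbb C:|z|\le1/4\}.\tag{16}$$

For the Student density, $m$ is analytic in $|\operatorname{Im}z|<1$. Moreover, $|f(x-z)|\le Cf(x-\operatorname{Re}z)$ when $|\operatorname{Im}z|\le1/2$. So $|m-m(0)|\le CM^{(\nu+1)/2}$ on the part of that strip where $|\operatorname{Re}z|\le M+1$.

The two-constants theorem [22] supplies $\vartheta\in(0,1)$, depending only on $A_0$, with the following property. Suppose an analytic function is bounded by one on a disc of radius $1/2$, and by $\delta'\le1$ on a segment of length $\min(A_0,1/4)$ starting at the center. Then it is bounded by $(\delta')^\vartheta$ on the concentric disc of radius $1/4$.

Apply this at the center $0$, and successively at the centers $\pm A,\pm(A+1/4),\dots$. At most $j=4c_2\log\log T+1$ steps reach $\pm M$. For small $c_2$, the resulting bound is

$$CM^{(\nu+1)/2}\delta^{\vartheta^j}\le CM^{(\nu+1)/2}\exp\big(-C^{-1}\sqrt{\log T}\big).$$

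Since $M\le2\log T$, this proves (16).

For the second density, put $q=2K/(2K-1)$. Integration by parts in the Fourier integral for $w$ gives $|w(x+iy)|\le Ce^{C|y|^q}(1+|x|)^{-\nu-3}$. Hence $|f(x+iy)|\le Ce^{C|y|^q}f(x)$, and $m$ is entire with $|m(z)|\le Ce^{C|z|^q}$.

Substitute $z=A(\zeta+\zeta^{-1})/2$ and apply Hadamard's three-circles theorem on $1\le|\zeta|\le R$, where $R=(\log T)^{1-1/K}$. For $1\le|\zeta|\le R/2$,

$$|m(z)-m(0)|\le C\delta^{\log2/\log R}e^{CR^q}\le\exp\big(-C^{-1}\log T/\log\log T\big),$$

because $q(1-1/K)<1$. For large $T$, the image of this annulus contains the set in (16). This proves the claim.

**Step 3: scale as a mixture of shifts.** We use the identity of Grosswald [23] and Ismail [24]. For $\alpha>0$ and $z>0$, in standard Bessel notation,

$$\frac{K_{\alpha-1}(\sqrt z)}{\sqrt z\,K_\alpha(\sqrt z)}=\frac2{\pi^2}\int_0^\infty\frac{dx}{x(z+x)\big(J_\alpha^2(\sqrt x)+Y_\alpha^2(\sqrt x)\big)}.$$

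Take $\alpha=\nu/2$ and $z=u^2$. Use $(u^\alpha K_\alpha)'=-u^\alpha K_{\alpha-1}$ and $u^2/(u^2+y^2)=\int_0^\infty(1-\cos ua)\,ye^{-ya}da$. For the Student characteristic function, this gives

$$\frac{u\varphi'(u)}{\varphi(u)}=\int_0^\infty(2\cos ua-2)\lambda(a)\,da,\qquad\lambda(a)=\frac2{\pi^2}\int_0^\infty\frac{e^{-ay}\,dy}{J_\alpha^2(y)+Y_\alpha^2(y)}.$$

The Bessel asymptotics at zero and infinity give $(J_\alpha^2(y)+Y_\alpha^2(y))^{-1}\le C\min(y,y^\nu)$. Thus $\lambda(a)\le C\min(a^{-2},a^{-\nu-1})$.

The Fourier transform of $\dot f$ is $u\,\frac{d}{du}\widetilde f(u)$. Fourier inversion and Fubini's theorem, justified by $|f''|\le Cf$ and (15), yield

$$\int h\dot f=\int_0^\infty\big(m(a)+m(-a)-2m(0)\big)\lambda(a)\,da+c_Km^{(2K)}(0).$$

Here $c_K$ is a constant, and the last term is absent in the Student case.

By (16) and Cauchy's estimates, the last term and the integral over $a\le M$ are $O(M^{-\nu})$. For $a>M$ we have $\lambda(a)\le Cf(a)$. Jensen's inequality gives $|m(0)|\le1$ and $\int m^2f\le\int h^2(f*f)\le C$. By Cauchy–Schwarz, the integral over $a>M$ is $O(M^{-\nu/2})$. ∎

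*Proof of the lower bounds in (a) and (b).* With $\kappa$ from Lemma B.2, define

$$\chi_\theta=(1-\theta_0\|\kappa\|)\delta_0+\theta_0|\kappa|-\theta\kappa,\qquad0\le\theta\le\theta_0.$$

For large $T$, these are probability laws on $[-A,A]$. They satisfy $\|\chi_\theta-\delta_0\|\le3\theta_0^{1/2}$ and $f*\chi_0\ge f/2$. Moreover,

$$f_\theta*\chi_\theta-f*\chi_0=\theta(\dot f-\kappa*f)+(f_\theta-f-\theta\dot f)+(f_\theta-f)*(\chi_\theta-\delta_0).$$

By (15), the $L^2(1/f)$ norm of this difference is at most

$$C\theta_0\big(M^{-\nu/2}+\theta_0+\theta_0^{1/2}(1+A)^{(\nu+1)/2}\big)\le C\theta_0M^{-\nu/2}.$$

The chi-squared divergence, and hence the squared Hellinger distance, is therefore at most $C\theta_0^2M^{-\nu}\le Cn^s/T$. Lemma B.1 gives $\mathcal R_T(P,A)\gtrsim(M^\nu/T)^\rho$. Substituting the two choices of $M$ completes the proof of Theorem 4.3. ∎

## References

[1] T. Wang, Y. Zhang and B. Wang. ProbRes: Volatility learning for probabilistic time-series forecasting. arXiv:2606.02117, 2026.

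[2] P. Hall and R. J. Carroll. Variance function estimation in regression: the effect of estimating the mean. *J. R. Stat. Soc. B*, 1989.

[3] J. Fan and Q. Yao. Efficient estimation of conditional variance functions in stochastic regression. *Biometrika*, 1998.

[4] L. Wang, L. D. Brown, T. T. Cai and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.*, 2008.

[5] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[6] E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783, 2026.

[7] R. Deng, G. Shen and N. H. Chan. Nonparametric GARCH: An iterated neural estimator. arXiv:2611.04157, 2026.

[8] L. Mackey, V. Syrgkanis and I. Zadik. Orthogonal machine learning: Power and limitations. *ICML*, 2018.

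[9] J. Jin, L. Mackey and V. Syrgkanis. It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275, 2025.

[10] S. Kotekal. Variance estimation in compound decision theory under boundedness. *NeurIPS*, 2024.

[11] C. Butucea and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 2005.

[12] J. González Cázares and A. Jaramillo. Robust scale estimation in additive noise via weighted order statistics. arXiv:2608.22165, 2026.

[13] J. H. J. Einmahl, L. de Haan and C. Zhou. Statistics of heteroscedastic extremes. *J. R. Stat. Soc. B*, 2016.

[14] A. Bücher and T. Jennessen. Statistics for heteroscedastic time series extremes. arXiv:2204.09534, 2022.

[15] P. Hall and M. A. Martin. On bootstrap resampling and iteration. *Biometrika*, 1988.

[16] V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. Henri Poincaré Probab. Stat.*, 2021.

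[17] B. Buchmann and R. Grübel. Decompounding: an estimation problem for Poisson random sums. *Ann. Statist.*, 2003.

[18] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 2007.

[19] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[20] N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[21] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.

[22] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[23] E. Grosswald. The Student t-distribution of any degree of freedom is infinitely divisible. *Z. Wahrsch. Verw. Gebiete*, 1976.

[24] M. E. H. Ismail. Bessel functions and the infinite divisibility of the Student t-distribution. *Ann. Probab.*, 1977.
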